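# Calibrating predictive goodness-of-fit tests without stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei's predictive test for new physics cross-fits a learned departure from a Reference model and compares the result with a normal law. The supporting theorem is asymptotic and assumes a stable learner, an assumption that failed under the null hypothesis in all the reported experiments. We remove it by changing the calibration. The learner is refitted along a reversible sequence of small exchanges between data and Reference events, and the observed data are ranked within that sequence.

For any learner that returns bounded functions, the resulting randomized $p$-value is exactly uniform at the true nuisance value. When the Reference intensity is known analytically, this gives a finite-sample test with unknown nuisances. When only a Reference sample is available, a statistic that uses no densities is asymptotically standard normal, uniformly over learners, for smooth models in Lei's asymptotic regime. For stable learners it reproduces the first-order form of Lei's statistic to any prescribed accuracy.

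Against weak alternatives, $O(\sqrt{\log(1/\alpha)})$ fits give nearly the power of the level-$\alpha$ normal test that knows the true variance. This last result assumes that the cross-fitted statistic is asymptotically normal, with deterministic limits for its conditional means, conditional variances and response to the exchanges.

## 1 Introduction

A model-independent search asks whether the recorded events could have come from a Reference model at some value of its nuisance parameters. A learned test of this hypothesis faces two demands. It should keep its level whatever the learner does when there is nothing to learn. It should also reach discovery levels, $\alpha\approx3\times10^{-7}$, without millions of refits.

Lei [1] fits a departure from the Reference, called the witness, on $K-1$ folds, evaluates it on the remaining fold, and sums over folds. The main theorem of Ref. [1] builds on the central limit theory of cross-validation [2–4]. It states that the standardized sum is asymptotically $N(0,1)$ under four conditions:

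- (D) independence of the inputs;
- (N) regularity of the nuisance estimate;
- (W1) a bound on the witness relative to its typical size;
- (W2) stability, meaning that one training event changes the witness by a relative amount $o(N_0^{-1/2})$, where $N_0$ is the expected number of events.

Under the null hypothesis a learner typically fits noise, and then (W2) fails. This happened for every witness in Ref. [1]. That paper adds a variance correction $\hat V_{\rm fit}$ and leaves the theory of this degenerate regime open.

Recent work on cross-fitting covers parts of the regime. Fava [5] proves normality with an adjusted variance, under a locality condition and a weaker form of stability. He and Yan [6] and Xu, Zheng and Yang [7] obtain non-normal limits, and calibrate them, for learners governed by finitely many asymptotically linear statistics. These results are asymptotic and restrict the learner. Split likelihood ratios [8] and sequential evaluation [9] admit arbitrary learners. The former are conservative, and the latter trains on less data, which can cost power [6].

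We keep the cross-fitted witnesses and replace the variance correction by a conditional calibration. This has three consequences.

- *Finite-sample validity.* Under (D) alone, our statistic is exactly $N(0,1)$ at the true nuisance value. With an analytic Reference intensity, this yields a test that is valid for unknown nuisances at every level (Theorem 1).
- *A normal limit for every learner.* With only a Reference sample, a computable version is asymptotically $N(0,1)$. Smoothness of the model replaces (N), (W1) and (W2). For stable learners the statistic matches the first-order form of Lei's to any prescribed accuracy (Theorem 2).
- *Power at small cost.* Against weak alternatives, $O(\sqrt{\log(1/\alpha)})$ fits suffice for two bounds (Theorem 3). Any learner that captures a given amount of signal nearly attains the corresponding single-fold power. If the cross-fitted statistic is asymptotically normal, and its conditional moments and cross-fold response have deterministic limits, the test nearly attains the power of the ideal normal calibration.

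Some change of calibration is necessary. Proposition 4 shows that the corrected statistic of Ref. [1] has a non-normal limit even for a linear witness.

Several ingredients are known. Placing the observation at a random position in a simulated sequence is due to Besag and Clifford [10], and valid importance-weighted $p$-values to Harrison [11]. Weights along deterministic orbits are used in Monte Carlo integration [12–14]. Updates that are invertible because each block moves as a function of the others are the coupling layers of Ref. [15]. We also use Gaussian data thinning [16], the Berger–Boos device [17], and composition of Gaussian trade-off bounds [18]. What we add is an orbit generated by the cross-fitted witnesses, its analysis with nuisances and a finite Reference sample, and the power bound.

Section 2 states the problem. Section 3 gives the test and its guarantees, Section 4 treats two unstable witnesses, and Section 5 discusses limitations. The proofs are in the appendices.

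## 2 Statistical setup

**Data.** The data $\mathcal D$ form a Poisson process on $\mathcal X$ with integrable intensity $n$. The Reference model is a family of strictly positive, integrable intensities $n_\nu$, $\nu\in\mathbb R^d$, with $N_0=\int n_0\ge3$. We allow $d=0$.

**Auxiliary measurement.** We observe $\hat\nu_A\sim N(\nu^*,\Sigma_A)$, with $\Sigma_A$ known and positive definite.

**Access to the Reference model.** With *sample access* we have $M$ i.i.d. simulated events $X'_e$, known transformations $T_\nu$ and known constants $\lambda_\nu$ such that
$$\lambda_\nu\,\mathbb E\,u(T_\nu X')=\int u\,n_\nu$$
for bounded $u$. A transformed event may fail the selection and fall outside $\mathcal X$. All functions on $\mathcal X$ are extended by zero.

With *oracle access* we also know $n_\nu$. A Reference sample of any size can then be simulated.

**Hypotheses and validity.** The null hypothesis is $H_0:n=n_{\nu^*}$. A $p$-value is valid if $P(p\le\alpha)\le\alpha$ under $H_0$ for all $\alpha$ and $\nu^*$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

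## 3 The test

### 3.1 Folds and witnesses

Fix $K\ge2$ and put $\tau=1/\log N_0$. We split all three inputs.

*Auxiliary measurement.* Let $\tau_0=\tau$ and $\tau_1=\dots=\tau_K=(1-\tau)/K$. Draw independent $\xi_k\sim N(0,\Sigma_A/\tau_k)$ and set
$$A_k=\hat\nu_A+\xi_k-\sum_{j=0}^K\tau_j\xi_j .$$
A covariance calculation shows that the $A_k$ are independent $N(\nu^*,\Sigma_A/\tau_k)$. We call $\nu^\circ=A_0$ the pilot value. For $k\ge1$, fold $k$ receives $A_k$, whose covariance is $\Sigma=K\Sigma_A/(1-\tau)$.

*Data.* Assign the events independently and uniformly to folds $\mathcal D_1,\dots,\mathcal D_K$.

*Reference.* Form $K$ blocks of $\bar m=\lfloor(1-\tau)M/K\rfloor$ events, assuming $\bar m\ge1$. Keep the remainder as a spare sample $\mathcal R_0$. Draw independent sizes $m_k$ uniformly from
$$\mathcal M=\{\bar m-\Delta,\dots,\bar m\},\qquad\Delta=\lfloor\min(N_0^{2/3},\bar m/2)\rfloor .$$
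Let $\mathcal R_k$ be the first $m_k$ events of block $k$, transformed by $T_{\nu^\circ}$. The random size lets events pass between data and Reference. Write
$$\lambda=\lambda_{\nu^\circ}/K,\qquad r=\lambda/\bar m,\qquad\Lambda[u]=\frac1K\int u\,n_{\nu^\circ}.$$

A *learner* is any measurable rule that computes a bounded function $\phi_k$ from $(\mathcal D_j,\mathcal R_j,A_j)_{j\ne k}$, the pilot and an independent seed. The bound may depend on these inputs in any way. Seeds are kept fixed when the learner is refitted. Any nuisance fit counts as part of the learner.

### 3.2 The held-out statistic

The spare sample gives the estimates
$$\hat\Lambda_\nu[u]=\frac{\lambda_\nu}{K|\mathcal R_0|}\sum_{e\in\mathcal R_0}u(T_\nu X'_e).$$
With oracle access the exact integrals may be used instead. Let $\gamma(u)\in\mathbb R^d$ be the forward-difference gradient of $\nu\mapsto\hat\Lambda_\nu[u]$ at $\nu^\circ$, with step $N_0^{-1/4}$. Define
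$$V(u)=(1+r)\Lambda[u^2]-\frac{\Lambda[u]^2}{\bar m}+\gamma(u)^\top\Sigma\,\gamma(u),$$
and let $\hat V(u)$ be the same expression with $\hat\Lambda_{\nu^\circ}$ in place of $\Lambda$. By Cauchy–Schwarz, $V(u)\ge\Lambda[u^2]$ and $\hat V(u)\geq0$.

With $b=N_0^{-1/2}\log N_0$ and $0/0=0$, standardize the witness as
$$u_k=\frac{\phi_k}{\max\{(K\hat V(\phi_k))^{1/2},\ \|\phi_k\|_\infty/b\}} .\tag{1}$$
Put $\gamma_k=\gamma(u_k)$ and $V_k=V(u_k)$. The cross-fitted statistic is $S=\sum_kS_k$, where
$$S_k=\sum_{\mathcal D_k}u_k-\frac{\lambda}{m_k}\sum_{\mathcal R_k}u_k-\gamma_k^\top(A_k-\nu^\circ).\tag{2}$$
Let $\mathcal F_{-k}$ contain the pilot, the spare sample, the seeds and the other folds. The signal captured by witness $k$ is
$$\mu_k=\mathbb E[S_k\mid\mathcal F_{-k}]=\frac1K\int u_k\,(n-n_{\nu^\circ})-\gamma_k^\top(\nu^*-\nu^\circ).\tag{3}$$

To compare with Ref. [1], take $\phi_k$ to be its orthogonalized witness, truncated if it is unbounded. In the notation of that paper, the nuisance gradient of its expectation is $\Sigma_A^{-1}J_k^{-\top}g_k$. The three terms of (2) are then the data, Reference and auxiliary terms of the expansion $\sum_jU_j-c^\top\Delta_A$ on which Lei's proof rests. Thus $S$ is the first-order form of Lei's statistic, computed on our folds and standardized fold by fold.

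### 3.3 Calibration along an orbit

**Marks.** Pool the data and Reference events of each fold in uniformly random order, and call their positions $X_i$. Give each event an independent mark $G_i$. For a data event, $G_i$ is exponential with rate $1$. For a Reference event, $-G_i$ is exponential with rate $r$.

The *state* $\omega$ consists of all marks and $A_1,\dots,A_K$. In any state, events with positive marks count as data and the others as Reference. Hence $m_k$, $u_k$, $S_k$ and $\mu_k$ are functions of the state.

For an intensity $n'$ and a nuisance value $\nu$, define
$$
\begin{aligned}
f_{n',\nu}(\omega)={}&\prod_{k=1}^K\mathbf 1\{m_k\in\mathcal M\}\frac{m_k!}{\bar m^{m_k}}\,e^{-(A_k-\nu)^\top\Sigma^{-1}(A_k-\nu)/2}\\
&\times\prod_{G_i>0}\frac{n'}{n_{\nu^\circ}}(X_i)\,e^{-G_i}\prod_{G_i\le0}e^{rG_i}.
\end{aligned}\tag{4}
$$
We abbreviate $f=f_{n,\nu^*}$, $f_\nu=f_{n_\nu,\nu}$ and $f^\circ=f_{\nu^\circ}$. Appendix A shows that $f$ is proportional to the conditional density of the state. The function $f^\circ$ involves no intensity ratio, so it can be computed with sample access.

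**Moves.** For $t\in\mathbb R$, the move $\Theta_k^t$ fits $u_k$ on the current state of the other folds and updates fold $k$ by
$$G_i\mapsto G_i+t\,u_k(X_i),\qquad A_k\mapsto A_k-t\,\Sigma\gamma_k .\tag{5}$$
For $t>0$, some Reference events become data where the witness is positive, and some data events become Reference where it is negative.

The witness does not depend on the fold being moved. Therefore $\Theta_k^t$ has inverse $\Theta_k^{-t}$, and by Fubini's theorem it preserves Lebesgue measure. No continuity of the learner is needed for either fact.

For a step $h>0$, a *sweep* is $\Theta=\Theta_K^h\circ\dots\circ\Theta_1^h$.

**The $p$-value.** Fix an integer $L\ge2$. Draw $J$ uniformly from $\{0,\dots,L-1\}$ and $U$ uniformly from $[0,1)$, independently of each other and of everything else. Define
$$w^\nu_l=\frac{f_\nu(\Theta^l\omega)}{f_\nu(\omega)},\qquad
p_\nu=\frac{(1-U)+\sum_{l=1}^{L-1-J}w^\nu_l}{\sum_{l=-J}^{L-1-J}w^\nu_l},\qquad Z_\nu=\bar\Phi^{-1}(p_\nu).\tag{6}$$
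We write $w_l^\circ$, $p^\circ$ and $Z^\circ$ for the values at $\nu=\nu^\circ$.

Let $C_\beta$ be the usual $(1-\beta)$ confidence ellipsoid for $\nu^*$ based on $\hat\nu_A$. With oracle access we can also compute
$$\bar p=\beta+\sup_{\nu\in C_\beta}p_\nu .$$

### 3.4 Algorithm and cost

1. Form the folds, and draw the marks, $J$ and $U$.
2. From the observed state, run $J$ sweeps backward and $L-1-J$ sweeps forward.
3. Report $p^\circ$ or, with oracle access, $\bar p$.

This takes $K(L-1)$ fits. All values of $\nu$ share the same orbit, and no derivatives of the learner are used.

### 3.5 What is guaranteed

The first result needs one condition.

- *Data* (D). The data, Reference sample and auxiliary measurement are independent and distributed as in Section 2.

**Theorem 1 (finite samples).** *Assume $H_0$ and (D). For every learner and all $K$, $h$ and $L$,*
$$Z_{\nu^*}\sim N(0,1)\quad\text{exactly},$$
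*and $\bar p$ is a valid $p$-value. Without nuisances, $Z^\circ\sim N(0,1)$ exactly, under either form of access.*

For the remaining results, $N_0\to\infty$ with $K$, $d$ and $N_0\Sigma_A$ fixed, as in Ref. [1], and with $N_0/M$ bounded. The constants $h$ and $L$ are fixed. The learner may change arbitrarily with $N_0$. We impose one condition on the model.

- *Model* (M). On a ball of fixed radius about $\nu^*$, $\lambda_\nu\asymp N_0$ and $\log n_\nu(x)$ is twice continuously differentiable in $\nu$. Its first two derivatives are bounded in norm by a function $\bar s(x)\ge1$, with $\int\bar s^2n_\nu=O(N_0)$ uniformly on the ball.

The exponential benchmark of Ref. [1] satisfies (M) with $\bar s(x)=C(1+x)$.

We call $n$ a *weak departure* if
$$\int(\sqrt n-\sqrt{n_{\nu^*}})^2=o\big(\sqrt{N_0}/\log N_0\big).$$
This includes the null, the usual local alternatives, for which the integral is bounded, and alternatives whose optimal significance diverges.

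The next condition is used only for comparison with Ref. [1]. It is the standardized form of the conclusion drawn from (W2) in the stabilization step of that paper's proof.

- *Stable witness* (W2′). There are deterministic functions $\bar u=\bar u_{N_0}$ such that $\int(u_k-\bar u)^2n_{\nu^*}\to0$ and $V_k\to1/K$ in probability, for each $k$.

**Theorem 2 (normal limit without stability).** *Assume (D) and (M).*

*(a) Under $H_0$,*
$$\sup_{\text{learners}}\ \sup_z\big|P(Z^\circ\le z)-\Phi(z)\big|\to0 .$$

*(b) Let $\beta\to0$ with $\log(1/\beta)=O(\log N_0)$. For every weak departure and every learner, $\bar p-p^\circ\to0$ in probability.*

*(c) Assume $H_0$ and (W2′), and let $\varepsilon>0$. If $h$ is small enough and $hL$ is large enough, then*
$$\limsup P(|Z^\circ-S|>\varepsilon)\le\varepsilon .$$

For the sharp form of the power bound we let the folds interact, but require the interaction to have a deterministic limit.

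- *Response* (W3). For $j\ne k$, $S_k\circ\Theta_j^h-S_k$ converges in probability to a constant.

Nonzero constants express the cross-fold dependence for which $\hat V_{\rm fit}$ was introduced. They need not be known.

**Theorem 3 (power).** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Assume (D) and (M), let $n$ be a weak departure, and let $\mu>0$. Suppose that one of the following holds.*

*(a) $\min_k\mu_k\ge\mu/K-o_P(1)$. In this case set $\sigma=\sqrt K$.*

*(b) $\mu_k\to\mu/K$ and $V_k\to1/K$ in probability for each $k$, condition (W3) holds, and $S\rightsquigarrow N(\mu,\sigma^2)$ with $\sigma>0$.*

*If $0<\alpha\le0.15$, $h\sigma\le1/C_\varepsilon$ and $Lh\sigma\ge C_\varepsilon z_\alpha$, then*
$$\liminf P(p^\circ\le\alpha)\ \ge\ \Phi(\mu/\sigma-z_\alpha)-\varepsilon .\tag{7}$$
*The same bound holds for $\bar p$, with $\beta$ as in Theorem 2(b).*

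Taking $h=1/(C_\varepsilon\sigma)$ and $L=\lceil C_\varepsilon^2z_\alpha\rceil$ gives $O(K\sqrt{\log(1/\alpha)})$ fits for fixed $\varepsilon$. An ordinary Monte Carlo test needs at least $1/\alpha-1$ pseudo-experiments before it can reject.

In case (a), $\Phi(\mu/\sigma-z_\alpha)$ is the power of a single held-out fold with mean $\mu/K$ and variance $1/K$. In particular, any learner with $\min_k\mu_k\to\infty$ in probability has limiting power at least $1-\varepsilon$. In case (b), it is the power of the test $S>\sigma z_\alpha$, which uses a perfect variance correction.

## 4 Two unstable witnesses

Both examples have oracle access and no nuisances. By Theorem 1, $Z^\circ$ is exactly normal under $H_0$ in each.

### 4.1 A fixed dictionary

Take $q\ge2$ fixed bounded atoms, centered and orthonormal under a fixed density $n_0/N_0$. Fit them without penalty, using the extended likelihood of Ref. [1]. Let $Z_{\rm Lei}$ be the statistic of that paper, including $\hat V_{\rm fit}$.

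**Proposition 4.** *Under $H_0$, $Z_{\rm Lei}\rightsquigarrow Z_\infty$, and for some $c>0$ and all large $z$,*
$$P(Z_\infty>z)\ge c\,z^{q-1}\,\bar\Phi(z).$$

The ratio of the limiting false-positive rate to its nominal value is therefore unbounded as $\alpha\to0$. The quadratic limit of the numerator is of the kind derived in Ref. [7]; see also Ref. [6]. The proposition adds that Lei's studentization does not repair it.

### 4.2 A histogram

Divide $\mathcal X$ into $q$ cells of equal null mass, with $q\to\infty$ and $q=o(\sqrt{N_0})$. Take $\lambda_0=N_0$ and $M=\lceil N_0^2\rceil$, and use exact integrals in (1).

Let $g_k\in\mathbb R^q$ be the cell counts of $\mathcal D_k$, standardized by their null means and variances. The witness $\phi_k$ has cell values $g_{-k}=\sum_{j\ne k}g_j$. Under $H_0$ it is pure noise.

**Proposition 5.** *Let $n/n_0=1\pm\epsilon$ on each cell, with arbitrary deterministic signs and $N_0\epsilon^2=\theta\sqrt q$ for a fixed $\theta>0$. Then case (b) of Theorem 3 holds for every $h$, with*
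$$\mu=\theta\sqrt{(K-1)/K},\qquad\sigma^2=2 .$$

The test thus accounts for the doubled variance without estimating it.

## 5 Discussion

**What the calibration provides.** Exact validity rests on one property of cross-fitting: a witness does not depend on the fold that it moves. Clipping, early stopping, data-driven tuning and discontinuous fits are therefore all covered by Theorem 1 and by Theorem 2(a).

**Limitations and outlook.**

- *Cost and randomization.* The test is randomized and needs $L-1$ times as many fits as that of Ref. [1]. We have not optimized $C_\varepsilon$ or run numerical benchmarks.
- *Sample access.* With unknown nuisances and no intensity ratios, the guarantee is asymptotic. It needs (M), which is not among the conditions listed in Ref. [1]. We treat an i.i.d. Reference sample, and not the stratified sample of the dilepton benchmark.
- *Power.* Theorem 3 concerns weak departures and needs a deterministic lower bound on the captured signal. It does not give the exact local power of a fixed dictionary, for which $\mu_k$ remains random.

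## Appendix A. Proof of Theorem 1

Condition on the pilot, the spare sample and the seeds. Put $\rho=n/n_{\nu^\circ}$ and $I=\int n/K$. The folds are independent.

Consider one fold with $N$ data events and $m$ Reference events. The count $N$ is Poisson with mean $I$. Relative to the law of $T_{\nu^\circ}X'$, each data event has density $\lambda\rho/I$. Each arrangement of labels in the pooled list has probability $N!\,m!/(N+m)!$. The marked list therefore has density
$$\frac{e^{-I}\,\mathbf 1\{m\in\mathcal M\}\,m!}{|\mathcal M|\,(N+m)!}\ \lambda^Nr^m\prod_{G_i>0}\rho(X_i)e^{-G_i}\prod_{G_i\le0}e^{rG_i}.$$
Now condition also on the pooled positions, which fixes $N+m$. Since $\lambda^Nr^m=\lambda^{N+m}\bar m^{-m}$, the state has Lebesgue density proportional to $f$.

Let $y=\Theta^{-J}\omega$ be the first state of the computed orbit. The sweep is a bijection that preserves Lebesgue measure. Hence $(y,J+U)$ has joint density proportional to
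$$f(\Theta^{\lfloor x\rfloor}y),\qquad0\le x<L.\tag{8}$$
Under $H_0$ we have $f=f_{\nu^*}$. By (6), $p_{\nu^*}$ is then the conditional survival function of $J+U$ given $y$, evaluated at $J+U$. This conditional law is continuous, so $p_{\nu^*}$ is uniform.

For $\alpha\ge\beta$,
$$P(\bar p\le\alpha)\le P(\nu^*\notin C_\beta)+P(p_{\nu^*}\le\alpha-\beta)=\alpha .$$
For $\alpha<\beta$ the probability is zero. Without nuisances, $p^\circ=p_{\nu^*}$. ∎

## Appendix B. The effect of one move

Throughout this appendix, assume (D) and (M), let $n$ be a weak departure, and fix $k$ and $t\ne0$. The sequence of learners is arbitrary.

**Lemma 6.** *We have $V_k\le1/K+o_P(1)$. The Lévy distance between $N(0,V_k)$ and the law of $S_k-\mu_k$ given $\mathcal F_{-k}$ tends to zero in probability. Moreover,*
$$\log\frac{f\circ\Theta_k^t}{f}=-t(S_k-\mu_k)-\frac{t^2}2V_k+o_P(1),\tag{9}$$
$$\sup_{|\nu-\nu^\circ|\le b}\Big|\log\frac{f_\nu\circ\Theta_k^t}{f_\nu}+tS_k+\frac{t^2}2V_k\Big|=o_P(1).\tag{10}$$

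*Proof.* We drop the index $k$ from $\phi,u,\gamma,m,A$ and $V$. Let $s=\partial_\nu\log n_\nu$ at $\nu^\circ$, and $\delta=N_0^{-1/3}$. Note that
$$|\nu^\circ-\nu^*|=O_P\big(\sqrt{\log N_0/N_0}\big)=o_P(b).$$
With probability tending to one, $\lambda\asymp N_0$ and $r=O(1)$. Also $1-m/\bar m=O(\delta)$.

**1. Standardization.** By (1), $u=cu^0$ with $0\le c\le1$ and $u^0=b\phi/\|\phi\|_\infty$. The function $u^0$ is bounded by $b$, and $(u^0,\nu^\circ)$ is independent of $\mathcal R_0$.

Since $|\mathcal R_0|\ge\tau M$, each $\hat\Lambda_\nu[u^0]$ that we use has conditional standard deviation $O(\log^{3/2}N_0)$. That of $\hat\Lambda_{\nu^\circ}[(u^0)^2]$ is $o(1)$. By (M), the second derivative of $\nu\mapsto\int u^0n_\nu$ is $O(bN_0)$. Multiplication by $c$ only reduces the errors, so
$$\gamma=\Lambda[us]+O_P(N_0^{1/4}\log^2N_0),\qquad\hat V(u)=V+o_P(1).\tag{11}$$
As $\hat V(u)\le1/K$, we obtain $\Lambda[u^2]\le V\le1/K+o_P(1)$. By Cauchy–Schwarz, $\Lambda[|u|\bar s]=O_P(N_0^{1/2})$.

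**2. The conditional normal limit.** Put $\rho=n/n_{\nu^\circ}$ and $Q=\Lambda[(\sqrt\rho-1)^2]$. By (M),
$$\int(\sqrt{n_{\nu^*}}-\sqrt{n_{\nu^\circ}})^2=O_P(N_0|\nu^*-\nu^\circ|^2)=O_P(\log N_0).$$
Since $n$ is a weak departure, $bQ=o_P(1)$. For $\mathcal G=\{|\rho-1|\le1/2\}$, pointwise comparison gives
$$\Lambda[(\rho-1)^2\mathbf 1_{\mathcal G}]+\Lambda[(1+\rho)\mathbf 1_{\mathcal G^c}]\le CQ.\tag{12}$$
Consequently $\Lambda[u^2|\rho-1|]=O_P(b\sqrt Q+b^2Q)=o_P(1)$.

From now on condition on $\mathcal F_{-k}$ and $m$. We have
$$S_k-\mu_k=\Big(\sum_{\mathcal D_k}u-\Lambda[\rho u]\Big)-\Big(\frac\lambda m\sum_{\mathcal R_k}u-\Lambda[u]\Big)-\gamma^\top(A-\nu^*).\tag{13}$$
The three terms are independent and centered. They are a Poisson sum, an i.i.d. sum and a Gaussian variable, and the summands of the first two are $O(b)$. The total variance is $V+o_P(1)$. Lindeberg's theorem gives the normal approximation.

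**3. Events that change label.** Let $\epsilon_i=1$ if the move turns event $i$ from Reference into data, $\epsilon_i=-1$ for the reverse, and $\epsilon_i=0$ otherwise.

A data event changes label only where $tu<0$, with probability $1-e^{-|tu|}=|tu|(1+O(b))$. A Reference event changes label only where $tu>0$, with probability $r|tu|(1+O(b))$. Moreover $mr=\lambda(1+O(\delta))$.

By (12), the expected number of changes outside $\mathcal G$ is $O(bQ)$. With probability tending to one there are none. For a function $\chi$ that vanishes outside $\mathcal G$, the conditional mean and variance give
$$\sum_i\epsilon_i\chi(X_i)=t\Lambda[u\chi]+O\big(\Lambda[|u\chi|(|\rho-1|+\delta)]\big)+O_P\big(\Lambda[|u|\chi^2]^{1/2}\big).$$
Apply this to $\mathbf 1_{\mathcal G}$, to $\mathbf 1_{\mathcal G}\log\rho$ and to the coordinates of $\mathbf 1_{\mathcal G}s$. Using (12), $|u|\le b$ and Cauchy–Schwarz, we get
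$$F:=\sum_i\epsilon_i=t\Lambda[u]+O_P(N_0^{1/4}),\tag{14}$$
$$\sum_i\epsilon_i\log\rho(X_i)=t\Lambda[u(\rho-1)]+o_P(1),\tag{15}$$
$$\sum_i\epsilon_is(X_i)=t\Lambda[us]+O_P(N_0^{1/4}\log N_0).\tag{16}$$
In (15) we used $\log\rho=\rho-1+O((\rho-1)^2)$ on $\mathcal G$. The error there is $O_P(bQ+\delta\sqrt Q+\sqrt{bQ})$.

We also need the total overshoot $R=\sum_{\epsilon_i\ne0}|G_i+tu(X_i)|$. A data event with $tu<0$ contributes $\frac12t^2u^2(1+O(b))$ on average. A Reference event with $tu>0$ contributes $\frac r2t^2u^2(1+O(b))$. Each contribution is at most $|t|b$, so the variance of $R$ is at most $|t|b$ times its mean. Hence
$$R=\tfrac12t^2\Lambda[u^2]+o_P(1).\tag{17}$$

**4. The pilot density.** By (14), $F=O_P(N_0^{1/2})=o_P(\Delta)$. Since $m$ is uniform on $\mathcal M$, we have $m-F\in\mathcal M$ with unconditional probability tending to one. On this event, (4) and (5) give exactly
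$$
\begin{aligned}
\log\frac{f^\circ\circ\Theta_k^t}{f^\circ}={}&-t\sum_{\mathcal D_k}u+tr\sum_{\mathcal R_k}u-(1+r)R+\log\frac{(m-F)!\,\bar m^F}{m!}\\
&+t\gamma^\top(A-\nu^\circ)-\tfrac12t^2\gamma^\top\Sigma\gamma .
\end{aligned}\tag{18}
$$
Put $x=1-m/\bar m=O(\delta)$. Expanding the factorials and using (14),
$$\log\frac{(m-F)!\,\bar m^F}{m!}=F\log\frac{\bar m}m+\frac{F^2}{2m}+o_P(1)=tx\Lambda[u]+\frac{t^2\Lambda[u]^2}{2\bar m}+o_P(1).$$
Here we used $N_0^{1/4}\delta\to0$ and $N_0^{1/2}\delta^2\to0$.

Since $r=(1-x)\lambda/m$ and $(\lambda/m)\sum_{\mathcal R_k}u=\Lambda[u]+O_P(1)$,
$$tr\sum_{\mathcal R_k}u=t\frac\lambda m\sum_{\mathcal R_k}u-tx\Lambda[u]+o_P(1).$$
The terms in $x$ cancel. By (17), the right side of (18) equals $-tS_k-t^2V/2+o_P(1)$.

**5. The other densities.** Replacing $f^\circ$ by $f_{n',\nu}$ adds to (18) the quantity
$$\sum_i\epsilon_i\log\frac{n'}{n_{\nu^\circ}}(X_i)-t\gamma^\top(\nu-\nu^\circ).$$
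For $(n',\nu)=(n,\nu^*)$ this equals $t\mu_k+o_P(1)$, by (15) and (3). This proves (9).

For $n'=n_\nu$ and $|\nu-\nu^\circ|\le b$, Taylor's theorem bounds its absolute value by
$$b\,\Big|\sum_i\epsilon_is(X_i)-t\gamma\Big|+b^2\sum_i|\epsilon_i|\,\bar s(X_i).$$
The first term is $o_P(1)$ by (11) and (16). The second is $O_P(b^2\Lambda[|u|\bar s])=o_P(1)$ by Step 3. This proves (10). ∎

Let $\Psi_c(x)=\Phi(\Phi^{-1}(x)+c)$. These functions are increasing and uniformly continuous on $[0,1]$, and concave for $c\ge0$. They satisfy $\Psi_c\circ\Psi_{c'}=\Psi_{c+c'}$.

Below, events may depend on the state, on the variables conditioned on in Appendix A, and on $(J,U)$. A move acts only on the state.

**Lemma 7.** *Uniformly over events $E$,*
$$P(\Theta_k^tE)\le\Psi_{|t|/\sqrt K}(P(E))+o(1).$$
*In particular, a quantity that is $o_P(1)$ remains $o_P(1)$ after composition with any fixed finite sequence of moves.*

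*Proof.* Let $v=f\circ\Theta_k^t/f$. Since the move preserves Lebesgue measure,
$$0\le P(\Theta_k^tE)-\mathbb E[v\mathbf 1_E]\le1-\mathbb Ev .$$
Take any sequence of events, and pass to a subsequence along which $(V_k,v,\mathbf 1_E)$ converges in law to $(V,v_\infty,I)$. By Lemma 6,
$$v_\infty=\exp\big(|t|\sqrt V\,W-t^2V/2\big),$$
where $V\le1/K$ and $W\sim N(0,1)$ is independent of $V$.

Thus $\mathbb Ev_\infty=1$. Since $\mathbb Ev\le1$, Fatou's lemma gives $\mathbb Ev\to1$, and $v$ is uniformly integrable. It follows that $P(\Theta_k^tE)\to\mathbb E[v_\infty I]$.

Apply the Neyman–Pearson lemma given $V$, and then Jensen's inequality:
$$\mathbb E[v_\infty I]\le\mathbb E\,\Psi_{|t|/\sqrt K}(\mathbb E[I\mid V])\le\Psi_{|t|/\sqrt K}(\mathbb EI).$$
This proves the bound. The last claim follows by applying it to the inverse moves. ∎

Lemma 7 takes the place of stability. A move may change the other witnesses completely, but the expansions of Lemma 6 still hold along the orbit.

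## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Take any sequence of learners. Each $\log w_l^\nu$ is a sum of $K|l|$ one-move log-ratios. By (10) and Lemma 7,
$$\max_{|l|<L}\ \sup_{|\nu-\nu^\circ|\le b}|\log w_l^\nu-\log w_l^\circ|=o_P(1).$$
Hence $p_\nu/p^\circ\to1$ in probability, uniformly on this ball.

With probability tending to one the ball contains $\nu^*$. It also contains $C_\beta$, whose radius is $O(\sqrt{\log N_0/N_0})$. This proves (b).

Under $H_0$, Theorem 1 now gives $Z^\circ\rightsquigarrow N(0,1)$. The limit is continuous and the sequence of learners was arbitrary, so (a) follows.

For (c), comparing (9) with (10) at $\nu=\nu^*$ shows that $\mu_k=o_P(1)$ under $H_0$. We may clip $\bar u$ to $[-b,b]$. Since $1\le2\rho+2(\sqrt\rho-1)^2$, condition (W2′) gives
$$\Lambda[(u_k-\bar u)^2]\le2\Lambda[\rho(u_k-\bar u)^2]+8b^2Q=o_P(1).$$
By (11) and Cauchy–Schwarz, $\gamma_k-\Lambda[\bar us]=o_P(N_0^{1/2})$.

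Let $\bar S_k$ be the right side of (13) with $(\bar u,\Lambda[\bar us])$ in place of $(u,\gamma)$. The difference $S_k-\mu_k-\bar S_k$ has conditional mean zero and conditional variance $o_P(1)$. Thus $S_k=\bar S_k+o_P(1)$. Moves in other folds leave $\bar S_k$ unchanged, so Lemma 7 gives
$$S_k\circ\Theta_j^t=S_k+o_P(1),\qquad j\ne k.$$
Next, the log-ratios of a move and its reversal sum to zero. Applying (10) to both, with Lemma 7, gives
$$S_k\circ\Theta_k^t=S_k+tV_k+o_P(1)=S_k+t/K+o_P(1).$$
Summing (10) along the orbit now yields
$$\log w_l^\circ=-lhS-\tfrac12l^2h^2+o_P(1).$$
Therefore
$$p^\circ=\frac{(1-U)\varphi(S)+\sum_{l=1}^{L-1-J}\varphi(S+lh)}{\sum_{l=-J}^{L-1-J}\varphi(S+lh)}+o_P(1).$$
This ratio of Riemann sums tends to $\bar\Phi(S)$, uniformly for bounded $S$, as $h\to0$ and $h\min(J,L-1-J)\to\infty$. The last quantity tends to infinity in probability when $h\to0$ and $hL\to\infty$. Since $S$ is tight by Lemma 6, (c) follows. ∎

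### C.2 Proof of Theorem 3

Put $\eta=h\sigma$ and $v_l=f\circ\Theta^l/f$. The proof aligns all orbits at their critical positions and compares the resulting mixture with a Gaussian law.

**1. A bound for sweeps.** For each fixed integer $l$, uniformly in $E$,
$$\Psi_{-|l|\eta}(P(E))-o(1)\le P(\Theta^lE)\le\Psi_{|l|\eta}(P(E))+o(1).\tag{19}$$
It suffices to prove the upper bound for $l=1$. Complements give the lower bound, applying both to $\Theta^{-1}E$ gives the case $l=-1$, and iteration gives the rest.

In case (a), apply Lemma 7 $K$ times.

In case (b), (9), (W3) and Lemma 7 give $\log v_1=-hS+c+o_P(1)$ for a constant $c$. So $v_1$ has a lognormal limit with log-variance $\eta^2$. By Lemma 7, the law $P(\Theta\,\cdot)$ is contiguous with respect to $P$. Le Cam's first lemma [19, Lemma 6.4] states that every weak limit of the likelihood ratio then has mean one. The limit is therefore $e^{\eta W-\eta^2/2}$ with $W\sim N(0,1)$, and the argument of Lemma 7 gives (19).

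**2. Constants.** Define $c_0>0$ by $\Phi(-c_0)=\varepsilon/2$. If $\mu/\sigma\le z_\alpha-c_0$, then (7) is trivial. Otherwise take $\kappa\in(0,\mu/\sigma)$ with $|\kappa-z_\alpha|\le c_0$, and set
$$z=z_\alpha+\varepsilon,\qquad a=z-\kappa .$$
We will show that
$$\limsup P(p^\circ>\alpha)\le\Phi(a).\tag{20}$$
Since $\Phi(a)\le\Phi(z_\alpha-\kappa)+\varepsilon/2$, letting $\kappa\uparrow\min(\mu/\sigma,z_\alpha+c_0)$ then gives (7).

Note that $z_\alpha\ge1$ and $|a|\le c_0+1$. Put $\zeta=\varepsilon/(6+6c_0)$, and choose $c_1\ge\max(c_0,2)$ so large that
$$\frac{1+2e^{-c_1}}{1-2\Phi(1-c_1)}<e^{\varepsilon/2}.\tag{21}$$
The constants $c_0$, $c_1$ and $\zeta$ depend only on $\varepsilon$. Let $B=z_\alpha+c_1$.

**3. Monotone likelihood ratio.** We have $h\mu>\eta\kappa$. By (9), (10) and Lemma 7, with probability tending to one,
$$\frac{w^\circ_{l+1}}{w^\circ_l}\le e^{-\eta\kappa}\,\frac{v_{l+1}}{v_l}\qquad\text{for all }|l|\le L.$$
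Let $\tilde p$ be (6) computed with the weights $\tilde w_l=v_le^{-\eta\kappa l}$. On this event $w_l^\circ/\tilde w_l$ is nonincreasing in $l$, so $p^\circ\le\tilde p$.

**4. Aligning the orbits.** Condition as in Appendix A, and also on $y$. Then $\tilde p$ is the survival function, evaluated at $J+U$, of the density (8) tilted by $e^{-\eta\kappa\lfloor x\rfloor}$. Let $c(y)$ be the first point at which this survival function equals $\alpha$, and put $D=J+U-c(y)$.

The variable $D$ is bounded and has a continuous law, and $\{\tilde p>\alpha\}=\{D<0\}$. By (8),
$$\mathbb E\big[e^{-\eta\kappa(D-U)}(\mathbf 1\{D\ge0\}-\alpha)\big]=0.$$
This identity holds conditionally, and hence unconditionally.

Suppose (20) fails. Then $P(D<0)>\Phi(a)$ along a subsequence. Choose $x_0<0$ with $P(D<x_0)=\Phi(a)$, and put $Y=\eta(D-x_0)$. Since $\{D\ge0\}\subset\{Y\ge0\}$ and $0\le U<1$,
$$\alpha\,\mathbb E[e^{-\kappa Y};Y<0]\le(1-\alpha)\,e^{\eta\kappa}\,\mathbb E[e^{-\kappa Y};Y\ge0].\tag{22}$$

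**5. Gaussian comparison.** Let $0\le l<L$. On $\{J\ge l\}$, the map $(\omega,J)\mapsto(\Theta^{-l}\omega,J-l)$ fixes $y$ and lowers $Y$ by $l\eta$. Translating $J$ within its range preserves probability.

Apply (19) to $\{Y<0,\ J\ge l\}$, and in the opposite direction to $\{Y\ge0,\ J<L-l\}$. Whenever $l/L<\min\{\Phi(a),\bar\Phi(a)\}$, this gives
$$
\begin{aligned}
P(Y<-l\eta)&\ge\Psi_{-l\eta}\big(\Phi(a)-l/L\big)-o(1),\\
P(Y<l\eta)&\le\Psi_{l\eta}\big(\Phi(a)+l/L\big)+o(1).
\end{aligned}
$$
For $l\le(B+1)/\eta$ we have $l/L\le(2+c_1)/C_\varepsilon$. Choose $C_\varepsilon$, depending only on $\varepsilon$, so large that $\eta\le\zeta/3$ and
$$|\Phi^{-1}(\Phi(a)\pm l/L)-a|\le\zeta/3$$
for all such $l$ and all $|a|\le c_0+1$.

Let $W=\Phi^{-1}(F_Y(Y))$, where $F_Y$ is the distribution function of $Y$. Then $W\sim N(0,1)$, and $W-a$ has the sign of $Y$ almost surely. When $|Y|\le B$, use the bounds above with $l=\lceil|Y|/\eta\rceil$. For large $N_0$ they give $|W-a|\le|Y|+\zeta$. Thus, almost surely,
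$$|Y|\ge\min(|W-a|-\zeta,\ B).\tag{23}$$

**6. The contradiction.** We have $a+B\ge1$, so $\bar\Phi(a+B)\le\varphi(a+B)$. By (23) and completion of the square,
$$\mathbb E[e^{-\kappa Y};Y\ge0]\le e^{\kappa a+\kappa^2/2}\big\{e^{\kappa\zeta}\bar\Phi(z)+\varphi(z+B)\big\},$$
$$\mathbb E[e^{-\kappa Y};Y<0]\ge e^{\kappa a+\kappa^2/2}\,e^{-\kappa\zeta}\big\{\Phi(z)-\Phi(z-B)\big\}.$$
Since $z,B\ge1$, standard Gaussian tail bounds give
$$\varphi(z+B)\le2e^{-c_1}\bar\Phi(z),\qquad\Phi(z-B)\le2\Phi(1-c_1)\Phi(z),$$
$$\bar\Phi(z)\le\alpha e^{-\varepsilon z_\alpha},\qquad\Phi(z)\ge1-\alpha .$$
Substituting into (22), and using $\eta\le\zeta$,
$$1\le e^{3\kappa\zeta-\varepsilon z_\alpha}\,\frac{1+2e^{-c_1}}{1-2\Phi(1-c_1)} .$$
As $\kappa\le(1+c_0)z_\alpha$, the exponent is at most $-\varepsilon/2$. This contradicts (21), so (20) holds.

For $\bar p$, double $C_\varepsilon$, apply the result at levels $\alpha'\uparrow\alpha$, and use Theorem 2(b). ∎

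## Appendix D. Proofs for the two witnesses

### D.1 Proof of Proposition 4

The fold sums of the atoms, divided by $\sqrt{N_0/K}$, converge jointly to independent $g_k\sim N(0,I_q)$. The training objective is smooth and concave, with Hessian $-N_0(K-1)I_q/K$ at zero. Its maximizer, multiplied by $\sqrt{N_0/K}$, therefore converges jointly with these sums to $\sum_{j\ne k}g_j/(K-1)$.

Put
$$A=\frac1K\Big|\sum_kg_k\Big|^2,\qquad B=\frac{\sum_k|g_k|^2-A}{K-1}.$$
Then $A\sim\chi_q^2$ and $(K-1)B\sim\chi^2_{q(K-1)}$ are independent. Substitution in the formulas of Ref. [1] gives the following joint limits:

- $A-B$ for the numerator;
- $A+B/(K-1)$ for the conditional variance;
- $qK/(K-1)$ for $\hat V_{\rm fit}$.

Thus
$$Z_\infty=\frac{A-B}{\sqrt{A+B'}},\qquad B'=\frac{B+qK}{K-1}.$$
The identity $(A-B)^2=(A+B')(A-2B-B')+(B+B')^2$ shows that $Z_\infty>z$ whenever $A\ge z^2+2B+B'$. If $c'$ is a median of $2B+B'$, then for large $z$,
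$$P(Z_\infty>z)\ge\tfrac12P(A\ge z^2+c')\ge c\,z^{q-2}e^{-z^2/2}.$$
The claim follows from $\bar\Phi(z)\le\varphi(z)/z$. ∎

### D.2 Proof of Proposition 5

The departure is weak, because its squared Hellinger distance is $O(\sqrt q)$.

Let $a=N_0/(Kq)$ be the null mean count of a cell in one fold. The coordinates of the $g_k$ are independent. They have means $\pm\epsilon\sqrt a$, variances $1+o(1)$ and bounded fourth moments, and $qa\epsilon^2=\theta\sqrt q/K$. Hence
$$|g_{-k}|^2=(K-1)q\,(1+o_P(1)).$$
Bernstein's inequality gives $\|\phi_k\|_\infty=O_P(\sqrt{\log q})$. So the first term of the maximum in (1) is the larger one with probability tending to one. On that event $V_k=1/K$, and the cell values of $u_k$ are $(1+O(1/N_0))\,e_k/\sqrt{Ka}$, where $e_k=g_{-k}/|g_{-k}|$.

It follows that
$$\mu_k=(1+o_P(1))\,\frac{\langle\mathbb Eg_k,e_k\rangle}{\sqrt K}\to\frac{\theta\sqrt{K-1}}{K^{3/2}}=\frac\mu K .$$
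The Reference noise has conditional variance $O(1/N_0)$, so
$$S_k=\frac{\langle g_k,g_{-k}\rangle}{\sqrt{K(K-1)q}}+o_P(1).\tag{24}$$
The sum of the numerators is a sum of $q$ independent cell terms. Each has mean $K(K-1)a\epsilon^2$, variance $2K(K-1)+o(1)$ and a bounded fourth moment. Lyapunov's theorem gives $S\rightsquigarrow N(\mu,2)$.

It remains to check (W3). Condition on $\mathcal F_{-j}$ and $m_j$. By the probabilities in Step 3 of Lemma 6, the move $\Theta_j^h$ changes the count of cell $c$ by an amount with mean $hau_{j,c}(1+o(1))$ and variance $O(a|u_{j,c}|)$, uniformly in $c$.

Since $\sum_c|u_{j,c}|=O(q/\sqrt{N_0})\to0$, the vector $g_j$ changes by $he_j/\sqrt K+o_P(1)$ in Euclidean norm. For $k\ne j$ we have $|g_k|=O_P(\sqrt q)$ and $\langle g_k,e_j\rangle=(1+o_P(1))\sqrt{q/(K-1)}$. By Lemma 7, (24) also holds after the move. Therefore
$$S_k\circ\Theta_j^h-S_k\to\frac h{K(K-1)}$$
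in probability. ∎
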